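# THE CRITICAL ORDER OF SUMMATION FOR RECOVERING NONLINEARITIES IN BLOCK-ORIENTED SYSTEMS WITH LAGUERRE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of two Laguerre series estimates is studied for memoryless, cascade and parallel systems. The squared error is weighted by $f^\gamma$, where $f$ is the input density and $1\le\gamma\le2$. The density is smooth, positive and rapidly decreasing on $[0,\infty)$, the characteristic is bounded with $p$ bounded derivatives, the noise has finite Fisher information, and the number of terms is nonrandom. The exact exponent of the worst-case error is found for summation of every order $\delta\ge0$, with weights sufficiently flat at the origin. The lower bound covers every rule which, at a given point, sees the outputs only through the numerator at that point. The clipped ratio attains it. The minimax exponent $2p/(2p+1)$ is reached if and only if $\delta\ge p(2/\gamma-1)$. Thus, for plain truncation, the weight $f^2$ used by Greblicki and Pawlak cannot be replaced by any lower power, and the best prediction error is $n^{-1/2+o(1)}$ for every $p$.

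**Key Words**—System identification, block-oriented models, nonparametric regression, Laguerre functions, Riesz summation, lower bounds.

## 1. Introduction

The nonlinear element of a block-oriented system can often be expressed through the regression of the output on the current input. That regression is a quotient $g/f$, where $f$ is the input density. A simple way of estimating it is to expand both $g$ and $f$ in an orthogonal series (Greblicki and Pawlak, 1985; 2008).

Greblicki and Pawlak (1994), cited below as GP, do this with the Laguerre functions. For a characteristic $m$ and a density with $p$ derivatives, they give the rate $n^{-2p/(2p+1)}$ for $E\int(\hat m-m)^2f^2$. Their simulations, however, average the squared error over the input points. The population counterpart of that criterion is the prediction error, whose weight is $f$. Since the rate itself is the minimax one (Stone, 1982), the remaining question is how far the weight can be improved.

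An unbounded input need not slow down other algorithms; see Kohler et al. (2009) for kernel estimates, and Comte and Genon-Catalot (2020) for an analysis of Laguerre least squares. For quotients, the closest results are those of Comte and Marie (2021, Proposition 2.4) and Halconruy and Marie (2020, Corollary 3.4), the latter covering series estimates. They bound the prediction error on a set $\{f\ge\beta\}$ at the price of a factor $\beta^{-2}$. Comte and Marie point out that this factor may damage the rate. We know of no lower bound showing that it does.

In this paper, we determine the loss for the weights $f^\gamma$, $1\le\gamma\le2$. We consider summation of any order $\delta$, where $\delta=0$ is the estimate of GP and $\delta=1$ includes the Cesàro variant from their Remark 3. We assume a smooth, positive, rapidly decreasing density, noise with finite Fisher information, and a nonrandom number of terms. For sufficiently flat summation weights, the best worst-case error is then $n^{-q/(q+1)+o(1)}$, where

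$$q=\min\Big\{2p,\ \gamma(p+\delta),\ \frac{\gamma(2\delta+1)}{2-\gamma}\Big\}\tag{1}$$

and the last entry is infinite for $\gamma=2$. No pointwise clipping, thresholding or regularization of the ratio improves this exponent, even if $f$ is known.

The second and third entries of (1) come from the side lobes of the kernel. These carry approximation error and noise from the region where inputs are frequent into the tail, where they exceed $f$. That side lobes are harmful, and that a flat-top taper suppresses them, is a familiar idea (Politis and Romano, 1999). Critical orders of summation are also classical for the norm convergence of Laguerre series (Thangavelu, 1993). Our tools are the van Trees inequality (Gill and Levit, 1995) and the finite propagation method of Cheeger et al. (1982).

## 2. Preliminaries

Let $l_k(x)=e^{-x/2}L_k(x)$ be the orthonormal Laguerre functions, and put $\omega_k=(4k+2)^{1/2}$. A *window of order* $\delta\ge0$ is a function

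$$\Lambda(t)=(1-t)^\delta\Lambda_0(t)\quad(0\le t<1),\qquad \Lambda(t)=0\quad(t\ge1),$$

where $\Lambda_0$ is positive and infinitely differentiable on $[0,1]$, with $\Lambda_0(0)=1$. For $\Omega\ge2$, define

$$F(\omega)=\Lambda(\omega^2/\Omega^2),\qquad K(x,y)=\sum_{k\ge0}F(\omega_k)l_k(x)l_k(y).\tag{2}$$

The choice $\delta=0$, $\Lambda_0=1$, $\Omega^2=4N+4$ gives the $N$th partial sum. The choice $\delta=1$, $\Lambda_0=1$, $\Omega^2=4N+2$ gives the weights $1-k/N$, up to a common factor. A kernel and its integral operator are denoted by the same letter.

We use two conditions on the input density.

**(D1)** $f$ is bounded, and $x^jf(x)\to0$ as $x\to\infty$ for every $j$. On $[1,\infty)$, it is positive and infinitely differentiable, with $|f^{(j)}(x)|\le C_j(1+x)^{C_j}f(x)$ for every $j$.

**(D2)** The same holds with $[0,\infty)$ in place of $[1,\infty)$.

The lognormal density satisfies (D1), as do gamma and Weibull densities with shape at least one. Exponential and half-normal densities satisfy (D2).

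Fix an integer $p\ge1$ and an integer $J\ge2p+\delta$. Let $T\ge16$ be the least number such that

$$f(x)\le\Omega^{-J}(1+x)^{-2}\qquad\text{for all }x\ge T.$$

Then $T=\Omega^{o(1)}$, and $T=O(\log\Omega)$ if $f$ decreases exponentially. We write $A\preceq B$, or $B\succeq A$, when $A\le CT^CB$. Constants never depend on $n$, $\Omega$, $x$ or $m$, and all bounds are meant for large $n$ and $\Omega$.

Put $b=T^{-C_0}$, with $C_0\ge1$ so large that

$$f(y)\asymp f(x)\qquad\text{for }|y-x|\le3b.\tag{3}$$

This holds for $2\le x\le T$ under (D1), and for $0\le x\le T$, $y\ge0$ under (D2).

Let $\|\cdot\|$ be the norm of $L_2([0,\infty))$, and let $\|\phi\|_{(j)}^2=\sum_k\omega_k^{2j}\langle\phi,l_k\rangle^2$. For $\phi\in C^j[0,\infty)$ with rapidly decreasing derivatives of orders $0,\dots,j$,

$$\|\phi\|_{(j)}^2\le C_j\sum_{i\le j}\int_0^\infty(1+x)^j\phi^{(i)}(x)^2dx.\tag{4}$$

Let $\chi_x$ be a smooth cutoff equal to one on $[x-2b,x+2b]$ and to zero outside $[x-3b,x+3b]$, with $i$th derivative $O(b^{-i})$. If $u(y)$ and its first $j$ derivatives are $O(1+y)$, then (3) and (4) give

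$$\|\chi_xuf\|_{(j)}\preceq f(x)\tag{5}$$

in the same range of $x$ as (3). Inequality (4) and the next lemma are proved in Appendix A.

**Lemma 1.** One can write $K=K^\flat+K^\sharp$ with symmetric kernels such that, for every fixed $j$:

(a) $K^\flat(x,y)=0$ if $x\le T$ and $|x-y|>b$.

(b) $\int K^\flat(x,y)^2dy\preceq\Omega(1+x^{-1/2})$ and $\int K^\sharp(x,y)^2dy\preceq\Omega^{-2\delta}(1+x^{-1/2})$.

(c) $\|K^\sharp\phi\|\preceq\Omega^{-\delta-j}\|\phi\|_{(j)}$. If $1-\Lambda(t)=O(t^{p/2})$, then also $\|K^\flat\phi-\phi\|\preceq\Omega^{-p}\|\phi\|_{(p)}$.

(d) $\sup|K^\flat\phi|\le C\|\phi\|_{(2)}$ and $\sup|K^\sharp\phi|\preceq\Omega^{-j}\|\phi\|_{(j+2)}$.

The second lemma, proved in Appendix B, describes the main lobe and the side lobes.

**Lemma 2.** (a) $K(x,y)\ge c\Omega$ for $9\le x\le10$ and $|y-x|\le1/\Omega$.

(b) Let $\beta=\pi(\delta+1)/2$. There is $c_\Lambda>0$ such that, uniformly for $1\le s\le2$ and $3\le r\le T^{1/2}$,

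$$K(r^2,s^2)=\frac{c_\Lambda\Omega^{-\delta}}{\sqrt{rs}}\left[\frac{\cos(\Omega(r-s)-\beta)}{(r-s)^{\delta+1}}+\frac{\sin(\Omega(r+s)-\beta)}{(r+s)^{\delta+1}}\right]+O(\Omega^{-\delta-1/2}).$$

We need the van Trees inequality in the following form.

**Lemma 3.** Let $\zeta$ be a random vector with independent coordinates, whose densities are absolutely continuous with Fisher information at most $I$. Let $\zeta_1$ be bounded, and let $v$ be a vector with $v_1=1$. If a measurable function $\Phi$ is constant on every line parallel to $v$, then

$$E(\Phi(\zeta)-\zeta_1)^2\ge\frac1{I|v|^2}.$$

*Proof.* We may assume that the left side is finite. Let $S$ be the derivative of the joint log-density in the direction $v$. The coordinate scores are independent and centered, so $ES^2\le I|v|^2$. Integration by parts on the lines parallel to $v$ gives $E\{(\Phi-\zeta_1)S\}=1$. The Cauchy–Schwarz inequality completes the proof. ∎

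## 3. Rates of Identification for a Memoryless System

Consider the system

$$Y_i=m(X_i)+Z_i,\qquad i=1,\dots,n.$$

The inputs are independent copies of a variable $X$ with density $f$. The $Z_i$ are independent and identically distributed, independent of the inputs, with zero mean and finite variance. For lower bounds we also assume:

**(N)** The noise has an absolutely continuous density with finite Fisher information $I_Z$.

Gaussian noise satisfies (N). So does the bounded noise with density $\cos^2(\pi z/2)$ on $[-1,1]$.

Let $\mathcal M_p$ consist of all $m\in C^p[0,\infty)$ with $|m^{(j)}|\le1$ for $0\le j\le p$. These functions meet the restrictions which GP place on the characteristic. For $1\le\gamma\le2$, the error of an estimate $\check m$ is

$$R_\gamma(\check m,m)=E\int_0^\infty(\check m(x)-m(x))^2f^\gamma(x)dx.$$

Define

$$\hat g(x)=\frac1n\sum_{i=1}^nY_iK(x,X_i),\qquad\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i).$$

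Throughout, $\Omega=\Omega(n)$ is nonrandom, $\Omega\to\infty$ and $\Omega\le n$. This includes all the sequences with $N\to\infty$ and $N^{1/2}/n\to0$ admitted in Theorem 2 of GP.

A *pointwise rule* is an estimate of the form

$$\check m(x)=\Psi_n(x,\hat g(x),X_1,\dots,X_n),$$

where $\Psi_n$ is any measurable function. It may depend on $f$ and on the noise law. Examples are $\hat g/\hat f$, $\hat g/f$, $\hat g/\max(\hat f,\epsilon_n)$, and the *clipped ratio* $\tilde m(x)$, which is the point of $[-2,2]$ nearest to $\hat g(x)/\hat f(x)$. We set $0$ for a ratio with zero denominator. The global analysis in GP uses a uniform bound on the ratio. That bound is not automatic, because the denominator can vanish, and clipping supplies it.

Put

$$\tau_0=\Omega^{-\delta}n^{-1/2},\qquad\tau_1=\Omega^{-\delta-p},\qquad\tau=\max(\tau_0,\tau_1).$$

**Theorem 1.** Let (D1) and (N) hold.

(i) Every estimate satisfies $\sup_{\mathcal M_p}R_\gamma\ge cn^{-2p/(2p+1)}$.

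(ii) For a window of order $\delta$, every pointwise rule satisfies

$$\sup_{m\in\mathcal M_p}R_\gamma(\check m,m)\succeq\frac\Omega n+\tau^\gamma.\tag{6}$$

Consequently, its worst-case error is at least $n^{-q/(q+1)-o(1)}$, with $q$ given by (1).

Part (i) is the classical bound of Stone (1982). We prove it in a form that extends to dynamic systems.

*Proof.* Let $\theta_1,\theta_2,\dots$ be independent of each other, of the inputs and of the noise, with density $\cos^2(\pi u/2)$ on $[-1,1]$. The supremum of the error is at least its average under any prior on $\mathcal M_p$.

(i) Let $\nu=\lceil n^{1/(2p+1)}\rceil$. Take a smooth nonzero $\phi$ supported in $(0,1)$ with $\int\phi=0$, and set

$$h_j(x)=c\nu^{-p}\phi(\nu(x-1)-j+1)/f(x),\qquad1\le j\le\nu.$$

For small $c$, the function $m=\sum\theta_jh_j$ belongs to $\mathcal M_p$. Let $\check\theta_j$ be the coefficients of the projection of $\check m$ on the span of the $h_j$ in $L_2(f^\gamma)$.

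Condition on the inputs. Increasing $\theta_j$ by $u$ and decreasing each $Z_i$ by $uh_j(X_i)$ leaves the observations unchanged. Lemma 3 and Jensen's inequality therefore give

$$E(\check\theta_j-\theta_j)^2\ge\frac c{1+nEh_j^2(X)}\ge c'.$$

Since $\int h_j^2f^\gamma\ge c\nu^{-2p-1}$, summation over $j$ proves (i).

(ii) *The prior.* Fix a smooth $h$ which vanishes on $[0,2]$, is a positive constant on $[9,\infty)$, and satisfies $Eh(X)=0$ and $2h\in\mathcal M_p$. Fix a smooth nonzero $\chi\ge0$ supported in $(1,2)$. Define $w$, supported in $[1,4]$, by

$$2s\,w(s^2)f(s^2)=c\,\Omega^{-p-1}\frac d{ds}[\chi(s)\sin\Omega s].$$

Then $Ew(X)=0$, $|w|\le C\Omega^{-p}$, and $2w\in\mathcal M_p$ for small $c$. We take $m=\theta_1h+\theta_2w$.

Fix $x\in[9,T]$, so that $m(x)=\theta_1h(x)$. We have

$$\hat g(x)=\theta_1A+\theta_2B+\frac1n\sum_iZ_iK(x,X_i),$$

where

$$A=\frac1n\sum_ih(X_i)K(x,X_i),\qquad B=\frac1n\sum_iw(X_i)K(x,X_i).$$

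Put $V=n^{-2}\sum_iK(x,X_i)^2$ and $W=B^2+V$. As $K(x,\cdot)$ is a nonconstant analytic function, $V>0$ almost surely. Given the inputs, a shift of $(\theta_1,\theta_2,Z_1,\dots,Z_n)$ along

$$v=\Big(1,\ -\frac{AB}W,\ -\frac{AK(x,X_1)}{nW},\ \dots,\ -\frac{AK(x,X_n)}{nW}\Big)$$

does not change $\hat g(x)$. Moreover, $|v|^2=1+A^2/W$. Lemma 3, applied to $\check m(x)/h(x)$, and the Cauchy–Schwarz inequality yield

$$\mathcal R(x):=E(\check m(x)-m(x))^2\ge cE\frac W{W+A^2}\ge c\frac{(E\sqrt W)^2}{E(W+A^2)}.\tag{7}$$

*The denominator of (7).* By Lemma 1(a,b), (3) and the boundedness of $f$,

$$EV+\operatorname{var}A+\operatorname{var}B\le\frac CnEK(x,X)^2\preceq\frac{\Omega f(x)}n+\tau_0^2.\tag{8}$$

Next, $EA=K^\flat(\chi_xhf)(x)+K^\sharp(hf)(x)$. All the norms $\|hf\|_{(j)}$ are finite, so Lemma 1(d) and (5) give

$$|EA|\preceq f(x)+\Omega^{-J}.\tag{9}$$

Write $x=r^2$ and insert Lemma 2(b) into

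$$EB=c\,\Omega^{-p}\int_1^2K(r^2,s^2)\,[\chi(s)\cos\Omega s+\Omega^{-1}\chi'(s)\sin\Omega s]\,ds.$$

One integration by parts disposes of the terms oscillating as $e^{\pm2i\Omega s}$. What remains is

$$EB=c'\tau_1\big[a_-(r)\cos(\Omega r-\beta)+a_+(r)\sin(\Omega r-\beta)+O(\Omega^{-1/2})\big],\tag{10}$$

where $c'>0$ and

$$a_\mp(r)=\int\chi(s)(rs)^{-1/2}(r\mp s)^{-\delta-1}ds\asymp r^{-\delta-3/2}.$$

In particular, $|EB|\le C\tau_1$. Combining these bounds,

$$E(W+A^2)\preceq f(x)^2+\frac{\Omega f(x)}n+\tau^2.\tag{11}$$

*A fixed interval.* Let $9\le x\le10$. The right side of (11) is then bounded. The number $D$ of inputs within $1/\Omega$ of $x$ is binomial, with mean of order $n/\Omega\ge1$. Hence

$$E\sqrt D\ge(ED)^{3/2}(ED^2)^{-1/2}\ge c\sqrt{n/\Omega}.$$

Lemma 2(a) now gives $E\sqrt V\ge c\sqrt{\Omega/n}$. Thus $\mathcal R(x)\succeq\Omega/n$ on $[9,10]$. This proves (6) when $\tau<\Omega/n$, because $\tau^\gamma\le\tau$.

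*The tail.* Suppose that $\tau\ge\Omega/n$. For large $n$ we have $f(10)>\tau>f(T)$, so $f(x_0)=\tau$ at some $x_0\in(10,T)$. On $[x_0-b,x_0]$ we have $f\asymp\tau$, and the right side of (11) is $O(\tau^2)$.

Let $G$ be the part of this interval on which

$$\cos(\Omega\sqrt x-\beta)\ge\tfrac12,\qquad\sin(\Omega\sqrt x-\beta)\ge0.$$

These conditions hold on one sixth of each period. The number of periods in the interval tends to infinity, since $T=\Omega^{o(1)}$. Hence $G$ has measure at least $b/10$.

On $G$, (10) gives $EB\succeq\tau_1$. Also $\sqrt V\ge n^{-3/2}\sum_i|K(x,X_i)|$, whence

$$E\sqrt V\ge n^{-1/2}E|K(x,X)|\ge n^{-1/2}\frac{EB}{\sup|w|}\succeq\tau_0.\tag{12}$$

Therefore $E\sqrt W\succeq\tau$, and (7) shows that $\mathcal R(x)\succeq1$ on $G$. Integrating with the weight $f^\gamma\asymp\tau^\gamma$ completes the proof of (6).

*The exponent.* If $q=2p$, the last assertion follows from (i). Otherwise, put $\Omega_*=n^{1/(q+1)}$. For $\Omega\ge\Omega_*$, we have $\Omega/n\ge n^{-q/(q+1)}$. For $\Omega\le\Omega_*$, the same bound holds for $\tau_1^\gamma$ if $q$ is the second entry of (1), and for $\tau_0^\gamma$ if it is the third. ∎

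The clipped ratio attains this exponent.

**Theorem 2.** Let (D2) hold. Let the window have order $\delta$ and satisfy $1-\Lambda(t)=O(t^{p/2})$. Then

$$\sup_{m\in\mathcal M_p}R_\gamma(\tilde m,m)\preceq\Omega^{-2p}+\frac\Omega n+\tau^\gamma.\tag{13}$$

For $\Omega\asymp n^{1/(q+1)}$, the error is at most $n^{-q/(q+1)+o(1)}$.

*Proof.* Put $g=mf$. Considering separately the cases $|\hat f-f|\le f/2$ and $|\hat f-f|>f/2$, we obtain

$$(\tilde m-m)^2\le C\min\Big\{1,\frac{(\hat g-g)^2}{f^2}\Big\}+C\min\Big\{1,\frac{(\hat f-f)^2}{f^2}\Big\}.\tag{14}$$

The second term is the first one with $Y_i\equiv1$, so we treat only the first. The half-line $x>T$ contributes $O(\Omega^{-J})$. The only variance bound needed is

$$\operatorname{var}\Big\{\frac1n\sum_iY_i\kappa(X_i)\Big\}\le\frac CnE\{(1+X)^2\kappa(X)^2\},\tag{15}$$

which here follows from independence, for any function $\kappa$.

Write $\hat g-g=e^\flat+e^\sharp$, where

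$$e^\flat(x)=\frac1n\sum_iY_iK^\flat(x,X_i)-g(x),\qquad e^\sharp(x)=\frac1n\sum_iY_iK^\sharp(x,X_i).$$

Since $\min(1,u^2)\le|u|^\gamma$,

$$f^\gamma\min\{1,(\hat g-g)^2/f^2\}\le2f^{\gamma-2}(e^\flat)^2+2|e^\sharp|^\gamma.$$

By (4), $\|g\|_{(p)}\le C$. Lemma 1(b,c) and (15) give

$$E\|e^\sharp\|^2\preceq\tau_1^2+\tau_0^2\int_0^\infty(1+y)^2(1+y^{-1/2})f(y)dy\preceq\tau^2.$$

Hölder's inequality then shows that $E\int_0^T|e^\sharp|^\gamma\preceq\tau^\gamma$.

For $x\le T$, Lemma 1(a,b), (3) and (15) give

$$\operatorname{var}e^\flat(x)\preceq\Omega f(x)(1+x^{-1/2})/n.$$

As $f^{\gamma-1}$ is bounded, $\int_0^Tf^{\gamma-2}\operatorname{var}e^\flat\preceq\Omega/n$.

Finally, divide $[0,T]$ into $O(T/b)$ intervals of length at most $b$. On an interval $H$ containing a point $z$, we have $Ee^\flat=K^\flat(\chi_zg)-\chi_zg$. By Lemma 1(c), (3) and (5),

$$\int_Hf^{\gamma-2}(Ee^\flat)^2\preceq f(z)^\gamma\Omega^{-2p}.$$

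Summing over the intervals proves (13). For $\Omega\asymp n^{1/(q+1)}$, definition (1) makes each term of (13) of order at most $\Omega^{-q}$. ∎

**Corollary.** Under (N) and the assumptions of Theorem 2, the least worst-case error over all admissible $\Omega$ and all pointwise rules is $n^{-q/(q+1)+o(1)}$. Its exponent is the minimax one if and only if

$$\delta\ge p\Big(\frac2\gamma-1\Big).$$

Indeed, this condition says that the second entry of (1) is at least $2p$. When it holds, the third entry exceeds $2p$.

*Remark 1:* For the truncated series of GP, the exponent is

$$\min\Big\{\frac\gamma2,\ \frac{\gamma p}{\gamma p+1}\Big\}.$$

It equals $2p/(2p+1)$ at $\gamma=2$ and is strictly smaller for every $\gamma<2$. With their choice $N\asymp n^{2/(2p+1)}$, (6) and (13) show that the worst-case prediction error of the clipped ratio is $n^{-p/(2p+1)+o(1)}$. This is the square root of the rate for the weight $f^2$.

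**Example 1.** Let the input be exponential and the noise Gaussian, and take $\gamma=1$. Up to powers of $\log n$, the best worst-case prediction errors are as follows.

| Window on $[0,1)$ | $p=1$ | $p\ge2$ |
|---|---|---|
| $1$ (truncation) | $n^{-1/2}$ | $n^{-1/2}$ |
| $1-t$ (Cesàro) | $n^{-2/3}$ | $n^{-3/4}$ |
| $(1-t^p)^p$ | $n^{-2/3}$ | $n^{-2p/(2p+1)}$ |

For the Cesàro upper bound with $p>2$, use $\mathcal M_p\subset\mathcal M_2$.

The third entry of (1) is not only a worst-case effect. It limits the clipped ratio at every characteristic.

**Theorem 3.** Let (D2) and (N) hold, let the window have order $\delta$, and let $n^\epsilon\le\Omega\le n$ for some fixed $\epsilon>0$. Then, uniformly over all measurable $m$ with $|m|\le1$,

$$R_\gamma(\tilde m,m)\ge n^{-\gamma(2\delta+1)/(2\gamma\delta+2)-o(1)}.$$

In particular, plain truncation has prediction error at least $n^{-1/2-o(1)}$ at each such $m$.

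*Proof.* Take $J>\delta+1/\epsilon$, so that $\Omega^{-J}<\tau_0$. Fix $x\in[9,T]$ and condition on the inputs. Almost surely, $V>0$ and $\hat f(x)\ne0$. The numerator $\hat g(x)$ is a constant plus $S=n^{-1}\sum Z_iK(x,X_i)$.

Consider an interval of length $u$, and let $\Theta$ be the primitive of its indicator with $0\le\Theta\le u$. Integrate by parts in the noise variables along the vector $(K(x,X_i)/(nV))_i$, whose length is $V^{-1/2}$. This shows that $S$ falls in the interval with probability

$$E\Theta'(S)\le u(I_Z/V)^{1/2}.$$

If $|\tilde m(x)-m(x)|<\eta\le1$, no clipping has occurred, and so $|\hat g(x)-m(x)\hat f(x)|<\eta|\hat f(x)|$. This event has conditional probability at most $1/2$ when $\eta^2=cV/(V+\hat f(x)^2)$ with small $c$. Therefore

$$E(\tilde m(x)-m(x))^2\ge c'E\frac V{V+\hat f(x)^2}.$$

This is (7) with $\hat f(x)$ in place of $A$ and $V$ in place of $W$. Under (D2), all the norms $\|f\|_{(j)}$ are finite, so (8) and (9) hold for $\hat f(x)$. Thus (11) holds with $\tau_0$ in place of $\tau$.

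Repeat the arguments for the fixed interval and the tail, choosing $f(x_0)=\tau_0$ and using (12). They give $R_\gamma\succeq\Omega/n+\tau_0^\gamma$. The first term increases with $\Omega$, the second does not, and they are equal at $\Omega^{1+\gamma\delta}=n^{1-\gamma/2}$. Their common value there is the asserted power of $n$. ∎

## 4. Rates for the Nonlinearity in Cascade Systems

Let now

$$Y_i=\sum_{j\ge0}k_jm(X_{i-j})+Z_i,\qquad k_0=1,\qquad\sum_j|k_j|<\infty,\tag{16}$$

with independent inputs indexed by all integers. As in GP, the function to be recovered is the regression

$$\mu(x)=m(x)+Em(X)\sum_{j\ge1}k_j.$$

The error is measured against $\mu$. The ratio is clipped to $[-c_0,c_0]$, where $c_0\ge2+\sum_{j\ge1}|k_j|$ is fixed.

For square integrable $\kappa(X)$ and $u(X)$ with $Eu(X)=0$, we claim that

$$\operatorname{var}\Big\{\sum_{i=1}^n\kappa(X_i)\sum_{j\ge1}k_ju(X_{i-j})\Big\}\le4n\Big(\sum_{j\ge1}|k_j|\Big)^2E\kappa^2(X)\,Eu^2(X).\tag{17}$$

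Fix $j\ge1$. The variables $[\kappa(X_i)-E\kappa(X)]u(X_{i-j})$, $1\le i\le n$, are centered and orthogonal. So are the variables $E\kappa(X)\,u(X_{i-j})$. Each of the two sums over $i$ has variance at most $nE\kappa^2Eu^2$. Minkowski's inequality over $j$ gives (17).

Taking $u=m-Em(X)$ proves (15). The proof of Theorem 2 then applies with $g=\mu f$.

For the lower bounds, condition on all the inputs, including the unobserved past. Every function in the priors of Theorem 1 has zero mean, so $\mu=m$ under those priors. Replace $h(X_i)$ by $\sum_jk_jh(X_{i-j})$, and do the same for $w$ and for each function of the prior in part (i).

In part (i), second moments grow by at most the factor $\sum k_j^2$. In part (ii), $EA$ and $EB$ are unchanged, and (8) follows from (17). The proof of Theorem 3 uses only the conditional law of the additive noise and the properties of $\hat f$ and $V$, which are also unchanged. We have obtained the following result.

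**Theorem 4.** For every system (16), Theorems 1–3 and the Corollary hold, under their respective assumptions, for the recovery of $\mu$. The lower bounds hold even if the impulse response is known.

## 5. Rates for the Nonlinearity in Parallel Systems

Finally, let

$$Y_i=m(X_i)+\sum_{j\ge0}k_jX_{i-j}+Z_i,\tag{18}$$

with the same conditions on $\{k_j\}$. The regression is

$$\mu(x)=m(x)+x+\alpha,\qquad\alpha=EX\sum_{j\ge1}k_j.$$

We clip the ratio to $[x-c_0,x+c_0]$, where $c_0\ge2+|\alpha|$ is fixed.

Condition (D1) implies $EX^2<\infty$. Hence (17), with $u(x)=x-EX$, and the bound $|\mu(x)|\le C(1+x)$ give (15). The second term of (14) acquires a factor $(1+x)^2$ inside the minimum, which is at most $(1+T)^2$ on $[0,T]$. For $x>T$ the clipped error remains bounded. Since (5) applies to $u=\mu$, the upper bound is unchanged.

Given all the inputs, the linear branch adds to each $Y_i$ a constant which does not depend on $m$. After subtracting $x+\alpha$ from the estimate, the lower bounds are therefore proved exactly as in Sec. 3.

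**Theorem 5.** For every system (18), Theorems 1–3 and the Corollary hold, under their respective assumptions, for the recovery of $\mu$. The lower bounds hold even if the impulse response is known.

## 6. Concluding Remarks

For the smooth, rapidly decreasing densities considered here, the weight $f^2$ is the lowest power at which the truncated Laguerre ratio keeps the minimax exponent. The obstruction lies in the numerator, so a better estimate of the denominator cannot remove it. Summation of order $p$ with a flat window does remove it for the prediction error. The resulting algorithm is still a clipped ratio of two polynomials computed from the same empirical coefficients.

We have found exponents, but not constants or exact logarithmic factors. The upper bound needs (D2); for densities satisfying only (D1), such as the lognormal, only Theorem 1 and its extensions are proved. We do not treat a number of terms selected from the data or varying with $x$. Nor do we treat inputs with polynomial tails or bounded support, such as the uniform input in the simulations of GP.

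## Appendix A

We use the classical inequalities

$$|l_k(x)|\le1,\qquad l_k(x)^2\le C(1+x^{-1/2})/\omega_k.\tag{A.1}$$

See Szegö (1978, (7.21.3) and pp. 178, 241); the second combines (3) and (4) of GP. Note also that $\sum_{a\le\omega_k<a+1}\omega_k^{-1}\le C$ for all $a\ge0$.

*Proof of (4).* Let $L_k^{j}$ be the generalized Laguerre polynomials. For $k\ge j$, the Rodrigues formula gives

$$\frac{d^j}{dx^j}[x^je^{-x}L_{k-j}^{j}(x)]=\frac{k!}{(k-j)!}e^{-x}L_k(x).$$

The polynomials $L_{k-j}^{j}$ are orthogonal with weight $x^je^{-x}$, with squared norms $k!/(k-j)!$. Put $u=e^{x/2}\phi$. Integrating by parts $j$ times and applying Bessel's inequality,

$$\sum_{k\ge j}\frac{k!}{(k-j)!}\langle\phi,l_k\rangle^2\le\int_0^\infty x^ju^{(j)}(x)^2e^{-x}dx.$$

The terms of $\|\phi\|_{(j)}^2$ with $k<j$ are at most $C\|\phi\|^2$, and (4) follows. ∎

Next, we need a support property.

**(S)** If $Q$ is an even Schwartz function whose Fourier transform is supported in $[-d,d]$, then $\sum_kQ(\omega_k)l_k(x)l_k(y)=0$ whenever $|\sqrt x-\sqrt y|\ge d$.

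Indeed, the functions $l_k(|z|^2)$, $z\in\mathbb R^2$, are the radial eigenfunctions of $\mathcal H=-\Delta+|z|^2$, with eigenvalues $\omega_k^2$. The operator $Q(\sqrt{\mathcal H})$ is a superposition of the wave operators $\cos(t\sqrt{\mathcal H})$ with $|t|\le d$. By finite propagation speed, each of these enlarges supports by at most $|t|$. Applying this to radial functions gives (S), the kernel being continuous by (A.1).

*Proof of Lemma 1.* Let $\psi$ be an even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Its integral is one and its higher moments vanish. Put

$$d=\frac b{3\sqrt T},\qquad\psi_d(u)=d\psi(du),\qquad F^\flat=F*\psi_d,\qquad F^\sharp=F-F^\flat.$$

Define $K^\flat$ and $K^\sharp$ from $F^\flat$ and $F^\sharp$ as in (2). Property (S) gives (a).

Let $\rho=\big||\omega|-\Omega\big|$. We claim that, for every $j$,

$$|F^\sharp(\omega)|\le C_j(d\Omega)^{-\delta}(1+d\rho)^{-j}.\tag{A.2}$$

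The form of the window implies

$$|F(\omega-u)|\le C\Big(\frac{\rho+|u|}\Omega\Big)^\delta,\qquad|F^{(i)}(\omega)|\le C_i\Omega^{-\delta}\rho^{\delta-i}\quad(\rho>0).$$

The first bound proves (A.2) for $d\rho\le1$.

For $d\rho>1$, take an integer $i\ge\delta+j$. Let $P(u)$ be the Taylor polynomial of degree $i-1$ of $u\mapsto F(\omega-u)$ at zero. Then

$$|F(\omega-u)-P(u)|\le C\Omega^{-\delta}\rho^{\delta-i}|u|^i.$$

For $|u|\le\rho/2$ this is Taylor's formula. For $|u|>\rho/2$ it follows by bounding each term separately. Since $\int P\psi_d=F(\omega)$, integration against $\psi_d$ proves (A.2).

Parseval's identity, (A.1), (A.2) and $|F^\flat|\le|F|+|F^\sharp|$ now give (b). Considering $\omega\ge\Omega/2$ and $\omega<\Omega/2$ separately in (A.2), we obtain

$$|F^\sharp(\omega)|\preceq\Omega^{-\delta-j}\omega^j\qquad(\omega\ge\sqrt2).\tag{A.3}$$

This proves the first part of (c). The second part follows because the additional assumption gives $|1-F(\omega)|\le C(\omega/\Omega)^p$. Finally, (d) follows from (A.3), the boundedness of $F^\flat$ and $l_k$, and the Cauchy–Schwarz inequality with $\sum\omega_k^{-4}<\infty$. ∎

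## Appendix B

Fejér's formula (Szegö, 1978, Theorem 8.22.1) states that

$$l_k(x)=\pi^{-1/2}(kx)^{-1/4}\cos(2\sqrt{kx}-\pi/4)+O(k^{-3/4})$$

uniformly on compact subsets of $(0,\infty)$. We first make its dependence on large $x$ explicit.

The function $u(r)=r^{1/2}l_k(r^2)$ solves

$$u''+\omega_k^2u=\Big(r^2-\frac1{4r^2}\Big)u.$$

Variation of constants and (A.1) give, for $r\ge1$,

$$u(r)=a\cos\omega_kr+a'\sin\omega_kr+O(\omega_k^{-3/2}r^{7/2}).$$

Comparison with Fejér's formula on $1\le r\le2$ determines $a$ and $a'$ up to $O(\omega_k^{-3/2})$. Hence

$$l_k(r^2)=\Big(\frac2{\pi\omega_kr}\Big)^{1/2}\big[\cos(\omega_kr-\pi/4)+O(r^4/\omega_k)\big].$$

Uniformly for $r\ge1$, $1\le s\le4$ and $k\ge0$, it follows that

$$l_k(r^2)l_k(s^2)=\frac{\cos\omega_k(r-s)+\sin\omega_k(r+s)+O(r^4/\omega_k)}{\pi\omega_k\sqrt{rs}}.\tag{B.1}$$

Also, since $dk=\omega\,d\omega/2$, every compactly supported $\Phi$ of bounded variation on $[\sqrt2,\infty)$ satisfies

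$$\sum_k\Phi(\omega_k)=\frac12\int_{\sqrt2}^\infty\Phi(\omega)\,\omega\,d\omega+O(\operatorname{Var}\Phi),\tag{B.2}$$

where $\operatorname{Var}$ denotes total variation.

*Proof of Lemma 2.* (a) Insert (B.1) into (2), with $x=r^2$ and $y=s^2$. Here $|r-s|\le1/\Omega$, so every cosine with $\omega_k<\Omega$ is at least $1/2$. Since $F\ge0$, and $F\ge c$ on $[0,\Omega/2]$, the cosine terms contribute at least $c\Omega$. The remainder terms contribute $O(\log\Omega)$.

By (B.2), the sine terms contribute a bounded multiple of $\int_{\sqrt2}^\infty F(\omega)\sin\omega(r+s)\,d\omega$, plus $O(\log\Omega)$. This integral is bounded because $\operatorname{Var}F\le C$. Part (a) follows.

(b) Put $U=\Omega^{1/(4\delta+8)}$. Let $\eta$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Split $F=F_1+F_2$, where

$$F_2(\omega)=F(\omega)\,\eta\big((\Omega-|\omega|)/U\big).$$

The function $F_1$ is smooth, is supported in $[-\Omega,\Omega]$, and satisfies $|F_1^{(j)}|\le C_jU^{-j}$. By Taylor's formula, $F_1-F_1*\psi=O(U^{-j})$ for every $j$. For $|\omega|>2\Omega$, the difference is $O(|\omega|^{-j})$. By (S), the kernel of $F_1*\psi$ vanishes at $(r^2,s^2)$, since $r-s\ge1$. The kernel of $F_1$ at this point is therefore $O(\Omega^2U^{-j})$ for every $j$, and is negligible.

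The function $F_2$ is $O((U/\Omega)^\delta)$ and is nonzero at $O(\Omega U)$ of the points $\omega_k$. For $0<u\le2U$,

$$F_2(\Omega-u)=\Lambda_0(1)(2u/\Omega)^\delta\eta(u/U)\,[1+O(U/\Omega)].\tag{B.3}$$

Apply (B.1), (B.2) and (B.3) in turn. The errors which they introduce are, respectively,

$$O(\Omega^{-\delta-1}U^{\delta+1}r^4),\qquad O(\Omega^{-\delta-1}U^{\delta+1}r),\qquad O(\Omega^{-\delta-1}U^{\delta+2}).$$

All are $O(\Omega^{-\delta-1/2})$, because $U^{\delta+2}=\Omega^{1/4}$ and $r=\Omega^{o(1)}$. The main term is

$$\frac{\Lambda_0(1)(2/\Omega)^\delta}{2\pi\sqrt{rs}}\int_0^\infty u^\delta\eta(u/U)\big[\cos(\Omega-u)(r-s)+\sin(\Omega-u)(r+s)\big]du.$$

Uniformly for $t\ge1$, and for every $j$,

$$\int_0^\infty u^\delta\eta(u/U)e^{-iut}du=\Gamma(\delta+1)e^{-i\beta}t^{-\delta-1}+O(U^{-j}).$$

To see this, insert a factor $e^{-\epsilon u}$ and write $\eta=1-(1-\eta)$. The first part is a gamma integral. The second is $O(U^{-j})$, uniformly in $\epsilon>0$, by repeated integration by parts. Then let $\epsilon\to0$.

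Using this formula with $t=r-s$ and $t=r+s$ proves (b), with $c_\Lambda=2^\delta\Gamma(\delta+1)\Lambda_0(1)/(2\pi)$. ∎
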